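# Differentially Private Functional Linear Regression over Convex Classes: Polynomial-Time Algorithms and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give one polynomial-time $(\epsilon,\delta)$-differentially private estimator for functional linear regression whose slope lies in an arbitrary convex class. The class is accessed only through projections, and the covariance is known up to constant factors. If the class has metric entropy of order $u^{-2/r}$ in the prediction norm, with $r>1$, the risk is $n^{-r/(r+1)}+(n\epsilon)^{-2r/(r+2)}$, up to a logarithmic factor in the second term. A lower bound matches this rate. For bounded classes with irregular entropy, the estimator still achieves, up to the same factor, every such rate that any private procedure achieves.

The main tool is an efficient method for releasing a smoothed projection, or any smoothed proximal map, of a sample mean. Its noise depends on the degrees of freedom of the map at the observed data, and only logarithmically on the dimension. In constrained regression, this replaces the privacy cost $p^2/(n\epsilon)^2$ by $k^2/(n\epsilon)^2$, where $k$ is the effective dimension that governs non-private least squares.

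## 1 Introduction

Curves recorded on individuals, such as growth trajectories and signals from wearable devices, are both informative and identifying. Differential privacy (DP) limits what a model fitted to them can disclose. The statistical questions are how much accuracy this costs and whether a feasible algorithm can achieve the smallest cost.

Li and Cai [2025] answer both questions for functional linear regression (FLR) when the slope is well approximated by its first $p$ coefficients in a fixed basis. They truncate, precondition and run noisy gradient descent. Up to logarithms, their risk is the truncation error plus $p/n+p^2/(n\epsilon)^2$.

Many assumptions on a slope are poorly captured by truncation. The slope may be monotone, have bounded variation, or concentrate near a few unknown times. Without privacy, constrained least squares handles all such convex assumptions, and its risk depends on an effective dimension $k$ that can be far smaller than $p$. A private counterpart faces two obstacles.

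- *The relevant directions depend on the data.* Projection onto a convex set responds to about $k$ directions, but which ones is itself sensitive. Protecting all $p$ directions and then projecting costs $kp/(n\epsilon)^2$.
- *Typical stability is hard to certify.* A typical record has little influence on the fit, but a group of unusual records can mask one another. Searching over all such groups is infeasible.

We overcome both for every convex set.

### 1.1 Problem Formulation

We observe $n\ge3$ independent copies of $(X,y)$, where
$$y=\int_0^1X(t)\beta^*(t)\,dt+\varepsilon. \tag{1}$$
Here $X$ is a centered Gaussian element of $L^2[0,1]$ with covariance operator $\Sigma$, and $\varepsilon\sim N(0,1)$ is independent of $X$. The slope $\beta^*$ lies in a known convex set $\mathcal F$. The loss is the excess prediction risk $\mathcal R(\hat\beta,\beta^*)=\|\Sigma^{1/2}(\hat\beta-\beta^*)\|^2$.

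**Definition 1.1.** An algorithm $M$ is $(\epsilon,\delta)$-DP if $\mathbb P\{M(D)\in A\}\le e^\epsilon\,\mathbb P\{M(D')\in A\}+\delta$ for every event $A$ and all data sets $D,D'$ that differ in one record.

Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. Running time counts operations on real numbers, draws of random variables, and calls to a projection or proximal oracle.

### 1.2 Our Contribution

Our main result is algorithmic. Theorem 2.3 privately releases the smoothed proximal map of any convex penalty in polynomial time. It rests on a notion of leverage defined by second differences of a convex potential. Convexity makes this leverage stable, and it also lets a greedy procedure find masked records.

Theorem 2.5 applies this to regression over an arbitrary convex set. Its privacy cost is $k^2/(n\epsilon)^2$ up to logarithms. To our knowledge, polynomial-time algorithms with this cost were previously available only for special structures such as sparsity.

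Theorems 3.2–3.4 show that the resulting FLR estimator is minimax optimal up to logarithms. For example, with Brownian covariates and a bounded monotone slope, it improves the truncation rate $n^{-3/4}+(n\epsilon)^{-6/5}$ to the optimal $n^{-4/5}+(n\epsilon)^{-4/3}$.

### 1.3 Related Work

**Private estimation under constraints.** Private selection from a net [Bun et al., 2019] and reductions from robust estimation [Asi et al., 2023] apply broadly, but take exponential time in general. The projection mechanism [Nikolov et al., 2013] and width-based private optimization [Talwar et al., 2014] are efficient. They calibrate noise to a fixed norm of the records, and in our model the Euclidean norm is of order $\sqrt p$. Cai et al. [2021] avoid this cost for sparse vectors by selecting coordinates privately.

**Stable estimators.** We use the propose-test-release scheme of Dwork and Lei [2009]. The closest algorithms are those of Brown et al. [2023, 2024] and Kuditipudi et al. [2023]. They remove points of high Mahalanobis leverage in unconstrained mean estimation and least squares. Our score is modeled on that of Brown et al. [2023]. Their leverage is monotone under deletion of records and ours need not be, so we use a different stability argument. Wrappers for black-box statistics [Linder et al., 2025] make superpolynomially many evaluations in our range of parameters. Brown et al. [2026] obtain polynomial time for monotone statistics.

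**Convex geometry and lower bounds.** Our local norm is analogous to the regions of Macbeath [1952] and to Dikin ellipsoids [Nesterov and Nemirovskii, 1994]. The use of degrees of freedom and local Gaussian widths follows Meyer and Woodroofe [2000], Chatterjee [2014] and Oymak et al. [2018]. Our lower bound applies the score attack of Cai et al. [2023] to a projected Gaussian prior. Kattis and Nikolov [2017] and Lyu and Talwar [2025] prove geometric lower bounds for query release.

**Functional data.** Xue et al. [2024] study private estimation of mean functions and varying coefficients. Yan and Yao [2026] determine non-private FLR rates for discretely observed curves. We consider fully observed curves.

### 1.4 Organization of the Paper

Section 2 treats finite-dimensional regression under a convex constraint. Section 3 treats FLR, and Section 4 discusses limitations. All proofs are in the supplement that follows.

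**Notations.** We write $\|\cdot\|$ for a Euclidean or Hilbert norm and $g$ for a standard Gaussian vector. The entropy $H_L(u)$ is the logarithm of the least number of closed balls of radius $u$ that cover $L$. Constants $c,C$ may change between occurrences.

## 2 Differentially Private Linear Regression under General Convex Constraints

### 2.1 General DP Mechanisms

We use the following standard facts [Dwork and Roth, 2014].

**Lemma 2.1.** *If two numbers differ by at most $\Delta$, adding Laplace noise of scale $\Delta/\epsilon$ makes them $(\epsilon,0)$-indistinguishable. If two vectors are at distance at most $\Delta$ and $\epsilon<1$, adding $\tau g$ with $\tau>\Delta\epsilon^{-1}\sqrt{2\log(1.25/\delta)}$ makes them $(\epsilon,\delta)$-indistinguishable. Privacy parameters add under composition. Adaptively chosen $(\epsilon,\delta)$-DP algorithms run on fixed disjoint batches are jointly $(\epsilon,\delta)$-DP.*

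### 2.2 Private Proximal Maps

Let $\Psi$ be a proper closed convex function on $\mathbb R^p$. Define
$$U_0(x)=\max_\theta\Big\{\langle x,\theta\rangle-\tfrac12\|\theta\|^2-\Psi(\theta)\Big\},$$
and let $\Pi(x)$ be the maximizer. The oracle returns both. The function $U_0$ is convex, and $\nabla U_0=\Pi$ is 1-Lipschitz. When $\Psi$ is the indicator of a closed convex set, $\Pi$ is the projection onto that set.

Fix $\tau>0$ and put
$$U(x)=\mathbb EU_0(x+\tau g),\qquad f(x)=\nabla U(x)=\mathbb E\,\Pi(x+\tau g).$$
We measure a perturbation $v$ at the point $x$ by
$$\Gamma(x;v)=U(x+v)+U(x-v)-2U(x)+\frac{\|v\|^2}{p},$$
$$\|v\|_x=\inf\{t>0:\Gamma(x;v/t)\le\tau^2\}.$$
The function $\Gamma(x;\cdot)$ is even and convex, and $\|v\|^2/p\le\Gamma(x;v)\le2\|v\|^2$. Hence $\|\cdot\|_x$ is a norm, and
$$\frac{\|v\|}{\tau\sqrt p}\le\|v\|_x\le\frac{\sqrt2\,\|v\|}{\tau}. \tag{2}$$
The degrees of freedom at $x$ are
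$$\mathrm{df}(x)=\mathbb E\,(\operatorname{div}\Pi)(x+2\tau g)=\frac1{2\tau}\,\mathbb E\langle\Pi(x+2\tau g),g\rangle\ \ge0.$$

**Proposition 2.2.** *Let $\Lambda=2+\sqrt{\log p}$. For all $x,z,v\in\mathbb R^p$:*

*(i) If $a=\|z-x\|_x\le1/8$, then $e^{-3a}\|v\|_x\le\|v\|_z\le e^{3a}\|v\|_x$.*

*(ii) $\|\nabla f(x)v\|\le\Lambda\tau\|v\|_x$.*

*(iii) $\mathbb E\|g\|_x\le2\tau^{-1}\sqrt{1+2\,\mathrm{df}(x)}$.*

*(iv) $\Gamma(z;v)\le\frac12\Gamma(x;2v)+\Gamma(z;z-x)$.*

Thus the norm varies slowly and controls the sensitivity of $f$. The size of a Gaussian vector in this norm is set by the degrees of freedom. Part (iv) holds even when $x$ and $z$ are far apart, and it is what rules out masking.

Suppose the records are vectors $v_1,\dots,v_n$ and $x_0$ is public. For a large absolute constant $C$, set
$$m=\lceil C\epsilon^{-1}\log(2p/\delta)\rceil,\qquad J=1000m.$$
Define log-leverages and weights by
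$$\ell_i(x)=\log(J\|v_i\|_x),\qquad w_i(x)=\min\{1,\max\{0,1-\ell_i(x)\}\}.$$
Define a reweighting map and a score by
$$\Phi(x)=x_0+\sum_iw_i(x)v_i,\qquad s(x)=\inf_{t\ge0}\big[mt+\#\{i:\ell_i(x)>t-2\}\big].$$

> **Algorithm 1: Differentially Private Proximal Map**
>
> **Input:** $x_0$, records $v_1,\dots,v_n$, scale $\tau$, budget $(\epsilon,\delta)$.
>
> 1. Start with $I=\{1,\dots,n\}$ and maintain $z=x_0+\sum_{i\in I}v_i$. While some $i\in I$ has $\Gamma(z;Jv_i/4)>3\tau^2$, remove an index with the largest such value.
> 2. Starting from $x=z$, repeat $x\leftarrow\Phi(x)$ a total of $\lceil\log_2J\rceil$ times.
> 3. If $\|\Phi(x)-x\|_x\le1/J$, set $\hat s=\min\{m,s(x)\}$. Otherwise set $\hat s=m$.
> 4. If $\hat s+\mathrm{Laplace}(6/\epsilon)>m/2$, return $\perp$. Otherwise return $f(x)+\tau g$.
>
> Each value of $\log\Gamma$ and $\log\|\cdot\|_x$ is computed by Monte Carlo to error $\iota=1/(100(n+m))$, and $f(x)$ to error $\tau/J$.

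**Theorem 2.3.** *For every $\Psi$ and $\tau$, Algorithm 1 is $(\epsilon,\delta)$-DP and runs in time polynomial in $n$, $p$, $1/\epsilon$ and $\log(1/\delta)$. Let $\bar x=x_0+\sum_iv_i$. If*
$$\max_i\|v_i\|_{\bar x}\le e^{-2}/J, \tag{3}$$
*then with probability at least $1-\delta$ the output is $f(\bar x)+\zeta+\tau g$, where $\|\zeta\|\le\tau$ and $g$ is the independent draw in Step 4.*

For records of the form $g/n$, Proposition 2.2(iii) indicates that (3) holds once $\tau$ is of order $J\sqrt{\mathrm{df}}/n$. The proof of the next theorem makes this precise.

### 2.3 Linear Regression over a Convex Set

Let $K\subset\mathbb R^p$ be closed and convex, and take $\Psi$ to be its indicator. We observe $n$ independent copies of $(u,y)$.

**Assumption 2.4.** The pair $(u,y)$ is centered and jointly Gaussian, and $A=\mathbb Euu^\top$ satisfies $\kappa^{-1}I\preceq A\preceq I$. For some $\theta^*\in K$, the residual $\varepsilon=y-\langle u,\theta^*\rangle$ has variance at most $\sigma^2$ and satisfies $\|\mathbb E\varepsilon u\|\le\eta$. The diameter of $K$ is at most $\sigma$.

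The local Gaussian width of $K$ at $\theta^*$ is
$$W(\eta)=\mathbb E\sup\{\langle g,\theta-\theta^*\rangle:\theta\in K,\ \|\theta-\theta^*\|\le\eta\}.$$

> **Algorithm 2: Differentially Private Constrained Regression**
>
> **Input:** data, $K$, bounds $\kappa,\sigma$, effective dimension $k$, target error $\eta$, budget $(\epsilon,\delta)$.
>
> Choose any fixed $\theta_0\in K$. Put $\alpha=1/(2\kappa)$ and $R_t=(1-\alpha)^t\sigma$. For $t=0,1,\dots$, as long as $R_t>10\eta/\alpha$:
>
> 1. Take the next $n_t=\lfloor n\eta/R_t\rfloor$ records and form $v_i=(y_i-\langle u_i,\theta_t\rangle)u_i/n_t$.
> 2. Run Algorithm 1 with $x_0=\theta_t$, $\tau=\alpha R_t/(20\sqrt k)$ and budget $(\epsilon,\delta/n^3)$.
> 3. Let $\theta_{t+1}$ be the projection of its output onto $K$, or $\theta_t$ if the output is $\perp$.
>
> **Return** the last iterate $\hat\theta$.

A geometric sum gives $\sum_tn_t\le n/10$, so there are enough records.

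**Theorem 2.5.** *There are constants $C_0,C$, depending only on $\kappa$, with the following property. Let $k\ge\log n$ and*
$$\eta^2\ge C_0\sigma^2\left(\frac kn+\frac{k^2\log n\,\log^2(np/\delta)}{n^2\epsilon^2}\right). \tag{4}$$
*Then Algorithm 2 is $(\epsilon,\delta)$-DP and runs in polynomial time. If Assumption 2.4 holds and $W(\eta)\le\eta\sqrt k$, then $\mathbb E\|\hat\theta-\theta^*\|^2\le C\eta^2$.*

### 2.4 Discussion

Without its second term, (4) is the usual condition for constrained least squares to have error of order $\eta$. Up to logarithms, privacy therefore adds nothing to this bound when $\epsilon\gtrsim\sqrt{k/n}$. Adding noise to the full gradient and then projecting gives the same conclusion only for $\epsilon\gtrsim\sqrt{p/n}$.

The width is needed only at the true parameter. Suppose $K$ lies in an $\ell_1$ ball with an $s$-sparse $\theta^*$ on its boundary. Then $W(\eta)^2/\eta^2\lesssim s\log(ep/s)$. For a nuclear-norm ball of $d\times d$ matrices, the corresponding bound is a constant times $d\operatorname{rank}(\theta^*)$ [Chandrasekaran et al., 2012]. The same algorithm covers both cases.

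## 3 Differentially Private Functional Linear Regression

We return to model (1). Let $\Sigma_0$ be a known trace-class operator with orthonormal eigenbasis $(e_j)$ and decreasing eigenvalues $\lambda_j>0$. Put
$$\mathcal K=\big\{(\sqrt{\lambda_j}\langle\beta,e_j\rangle)_{j\ge1}:\beta\in\mathcal F\big\}\subset\ell^2,\qquad H=H_{\mathcal K}.$$

**Assumption 3.1.** The unknown covariance satisfies $\kappa^{-1}\Sigma_0\preceq\Sigma\preceq\Sigma_0$. The set $\mathcal K$ is bounded, and $\sup_{\theta\in\mathcal K}\|\theta_{>p}\|\lesssim p^{-\nu}$ for some $\nu>0$. For fixed $b\in[0,1)$ and $b'\ge2$, the budget satisfies $n^{-b}\le\epsilon\le1$ and $n^{-b'}\le\delta\le n^{-2}$.

The conditions on $\mathcal K$ hold for every $L^2$-bounded class, because $\lambda_p\le\operatorname{tr}(\Sigma_0)/p$. The exponent $\nu$ affects the running time and the constants, but not the rate. Suprema below range over $\beta^*\in\mathcal F$ and the admissible $\Sigma$.

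> **Algorithm 3: Differentially Private FLR over a Convex Class**
>
> Given $k$ and $\eta$, choose $p\asymp\eta^{-1/\nu}$ with $\sup_{\mathcal K}\|\theta_{>p}\|\le\eta$. Form $u_i=(\lambda_j^{-1/2}\langle X_i,e_j\rangle)_{j\le p}$. Run Algorithm 2 with $\sigma=2+\operatorname{diam}\mathcal K$ and with $K$ the closure of $\{\theta_{\le p}:\theta\in\mathcal K\}$.
>
> **Return** $\hat\beta=\sum_{j\le p}\lambda_j^{-1/2}\hat\theta_je_j$.

### 3.1 Upper and Lower Bounds

**Theorem 3.2.** *Suppose Assumption 3.1 holds and $H(u)\lesssim u^{-2/r}$ for some $r>1$. Take $\eta^2$ of the order of the right side of (5) and $k\asymp\eta^{-2/r}$, with suitable constants. For all large $n$, Algorithm 3 is $(\epsilon,\delta)$-DP, runs in time polynomial in $n$, and satisfies*
$$\sup\mathbb E\mathcal R(\hat\beta,\beta^*)\lesssim n^{-\frac r{r+1}}+\left(\frac{\log^3n}{n^2\epsilon^2}\right)^{\frac r{r+2}}. \tag{5}$$

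Let $\mathfrak M_n$ be the minimax risk over all $(\epsilon,\delta)$-DP estimators, with no limit on computation. Write
$$\psi_n(r)=n^{-\frac r{r+1}}+(n\epsilon)^{-\frac{2r}{r+2}}.$$

**Theorem 3.3.** *If Assumption 3.1 holds and $H(u)\asymp u^{-2/r}$ as $u\to0$, with $r>1$, then $\mathfrak M_n\gtrsim\psi_n(r)$ for all large $n$.*

The entropy of a convex class need not behave like a power. The next result assumes nothing about its behavior.

**Theorem 3.4.** *Let $\mathcal F$ be any $L^2$-bounded convex class, and let $\lambda_j\lesssim j^{-\gamma}$ with $\gamma>1$. Suppose Assumption 3.1 holds with $\epsilon=n^{-b}$. For every $r>1$, if $\mathfrak M_n=O(\psi_n(r))$, then $H(u)\lesssim u^{-2/r}$. Consequently Algorithm 3 attains (5).*

### 3.2 A Monotone Slope

Let $\Sigma_0$ be the Brownian covariance, and let $\mathcal F$ consist of the nondecreasing functions from $[0,1]$ to $[0,1]$. The prediction norm of $\beta$ is then the $L^2$ norm of the concave function $t\mapsto\int_t^1\beta$.

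This gives $H(u)\asymp u^{-1/2}$. The upper bound is the entropy of bounded concave functions [Guntuboyina and Sen, 2013]. The lower bound holds because the integrated class contains a translate of a $C^2$ ball of functions supported in $[1/4,3/4]$.

Hence $r=4$, and the minimax rate is $n^{-4/5}+(n\epsilon)^{-4/3}$ up to logarithms. The worst squared truncation error is of order $p^{-3}$, so the bound of Li and Cai [2025] applies only with $r=3$.

## 4 Discussion

In this model, convex structure can be exploited privately, efficiently and at the minimax rate up to logarithms. Three limitations remain.

First, Algorithm 1 uses a test that fails with small probability. It therefore gives approximate DP, whereas Li and Cai [2025] also obtain concentrated DP. We do not know whether the cost $k^2/(n\epsilon)^2$ can be reached efficiently for all convex sets under the stronger notion.

Second, we assume that the covariance is known up to constant factors. Their private preconditioner can supply the required whitening when $(n\epsilon)^2$ exceeds $p^3$ by logarithmic factors. That condition holds in Section 3.2, where $p^3\asymp\eta^{-2}$ and $(n\epsilon)^2\gtrsim\eta^{-3}$, but it does not hold for every class.

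Third, the Monte Carlo steps make the polynomial running time large. We have not optimized it, and we report no numerical experiments.

## Supplement: Proofs

We use three standard Gaussian inequalities [van der Vaart and Wellner, 1996, Section 2.2 and Appendix A.2].

**(G1)** Let $h$ be convex and $B$-Lipschitz, and let $u\sim N(0,A)$ with $A\preceq I$. Then $\mathbb P\{h(u)>\mathbb Eh(g)+Bt\}\le e^{-t^2/2}$. This combines Gaussian concentration with Jensen's inequality.

**(G2)** If $L$ contains $M$ points at mutual distance at least $u$, then $\mathbb E\sup_{\theta\in L}\langle g,\theta\rangle\ge cu\sqrt{\log M}$.

**(G3)** The modulus $\omega_L(\eta)=\mathbb E\sup\{\langle g,\theta-\theta'\rangle:\theta,\theta'\in L,\ \|\theta-\theta'\|\le\eta\}$ is at most $C\int_0^\eta\sqrt{H_L(v)}\,dv$.

### A Proof of Proposition 2.2

Let $V(x)=U(x)+\|x\|^2/(2p)$. This function is convex, and $\Gamma$ is its symmetric second difference. Convexity gives $\Gamma(x;tv)\le t\,\Gamma(x;v)$ for $0\le t\le1$.

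**Part (i).** Let $B(v)=V(x+v)-V(x)-\langle\nabla V(x),v\rangle$. Then $B$ is convex and nonnegative, and $B(v)+B(-v)=\Gamma(x;v)$.

Write $z-x=ah$ with $\|h\|_x\le1$, and suppose for now only that $a<1$. If $\|v\|_x\le1$, then
$$\begin{aligned}\Gamma(z;(1-a)v)&=B(ah+(1-a)v)+B(ah-(1-a)v)-2B(ah)\\&\le2aB(h)+(1-a)\Gamma(x;v)\le(1+a)\tau^2.\end{aligned}$$
Therefore $\|\cdot\|_z\le\frac{1+a}{1-a}\|\cdot\|_x$. This factor is at most $e^{2.1a}$ for $a\le1/6$, which proves the upper bound.

If $a\le1/8$, it follows that $\|x-z\|_z\le9a/7\le1/6$. Exchanging $x$ and $z$ gives $\|\cdot\|_x\le e^{2.7a}\|\cdot\|_z$.

**Part (ii).** Let $\|v\|_x\le1$, and let $\Gamma_0$ be the symmetric second difference of $U_0$. Then
$$\mathbb E\,\Gamma_0(x+\tau g;v)\le\tau^2,\qquad 0\le\Gamma_0(\cdot\,;v)\le\|v\|^2\le p\tau^2.$$
Define
$$h(z)=\langle\Pi(z),v\rangle-\tfrac12\{U_0(z+v)-U_0(z-v)\}.$$
Convexity of $U_0$ gives $|h(z)|\le\Gamma_0(z;v)/2$. Differentiating $\mathbb Eh(x+\tau g)$ in $x$, and using the symmetry of $\nabla f$, gives
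$$\nabla f(x)v-\tfrac12\{f(x+v)-f(x-v)\}=\tau^{-1}\mathbb E[g\,h(x+\tau g)]. \tag{6}$$
For a unit vector $e$, split according to whether $|\langle g,e\rangle|$ exceeds $t=\sqrt{2\log p}$. This yields
$$\mathbb E|\langle g,e\rangle h(x+\tau g)|\le\frac{t\tau^2}2+\frac{p\tau^2}2e^{-t^2/2}=\frac{(t+1)\tau^2}2.$$
So the right side of (6) has norm at most $(t+1)\tau/2$.

Since $U$ is convex with a 1-Lipschitz gradient,
$$\|f(x\pm v)-f(x)\|^2\le2\{U(x\pm v)-U(x)\mp\langle f(x),v\rangle\}.$$
The two right sides sum to at most $2\tau^2$. Hence $\|f(x+v)-f(x-v)\|\le2\tau$, and (6) gives $\|\nabla f(x)v\|\le(t+3)\tau/2\le\Lambda\tau$.

**Part (iii).** The function $\phi(a)=\mathbb EU_0(x+ag)$ is convex, and $\phi'(2\tau)=2\tau\,\mathrm{df}(x)$. For $0<t\le\tau$,
$$\mathbb E\,\Gamma(x;tg)=2\big\{\phi(\sqrt{\tau^2+t^2})-\phi(\tau)\big\}+t^2\le t^2\{1+2\,\mathrm{df}(x)\}.$$
Also $\|v\|_x\le1+\Gamma(x;v)/\tau^2$ for every $v$. Apply this to $v=tg$ with $t=\tau/\sqrt{1+2\,\mathrm{df}(x)}$ and take expectations.

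**Part (iv).** We have $z\pm v=\frac12(x\pm2v)+\frac12(2z-x)$. Thus
$$V(z+v)+V(z-v)\le\tfrac12\Gamma(x;2v)+V(x)+V(2z-x).$$
Subtract $2V(z)$. ∎

### B Proof of Theorem 2.3

Zero records contribute to neither $\Phi$ nor $s$ and can be ignored. If $a=\|z-x\|_x\le1/8$, Proposition 2.2(i) gives
$$|\ell_i(z)-\ell_i(x)|\le3a,\qquad|s(z)-s(x)|\le3ma. \tag{7}$$
Replacing one record changes $s(x)$ by at most one. If $s(x)<m$, then at most $m-1$ indices have $\ell_i(x)>-1$.

**Lemma B.1 (Contraction).** *Suppose at most $m$ indices have $\ell_i(x)>-1$. Then $\Phi$ is $\frac12$-Lipschitz in $\|\cdot\|_x$ on the ball $\mathcal B_x=\{z:\|z-x\|_x\le1/20\}$. If also $a=\|\Phi(x)-x\|_x\le1/40$, then $\Phi$ has a fixed point within distance $2a$ of $x$ in this norm.*

*Proof.* Let $z,z'\in\mathcal B_x$. Then $\|z-z'\|_z\le e^{0.15}\|z-z'\|_x\le1/8$, so (7) gives $|w_i(z)-w_i(z')|\le3.5\|z-z'\|_x$.

The two weights agree unless $-0.15\le\ell_i(x)\le1.15$. There are at most $m$ such indices, and each has $\|v_i\|_x\le3.2/J$. The Lipschitz constant is therefore at most $11.2m/J<1/2$.

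If $a\le1/40$, then $\Phi$ maps the ball of radius $2a$ about $x$ into itself. Banach's fixed point theorem applies. ∎

Call $x^*$ a *stable center* if $\Phi(x^*)=x^*$ and $s(x^*)<m$. Call a run of the algorithm *accurate* if every Monte Carlo evaluation meets its stated tolerance.

**Lemma B.2 (Greedy removal).** *If $x^*$ is a stable center, Step 1 of an accurate run ends with $\|z-x^*\|_{x^*}\le0.02$. A data set has at most one stable center.*

*Proof.* Let $O=\{i:\ell_i(x^*)>0\}$, so that $|O|<m$, and let $x^\circ=x_0+\sum_{i\notin O}v_i$. The weights at $x^*$ equal one outside $O$, and $\|w_i(x^*)v_i\|_{x^*}\le e/J$ for every $i$. Thus
$$\|x^\circ-x^*\|_{x^*}\le em/J<0.003.$$
For $i\notin O$, it follows that $\|v_i\|_{x^\circ}\le2/J$, that is, $\Gamma(x^\circ;Jv_i/2)\le\tau^2$.

We show by induction that only indices in $O$ are removed. If this has held so far, then $z-x^\circ=\sum_{i\in I\cap O}v_i$. Let $G=\max_{i\in I}\Gamma(z;Jv_i/4)$. By convexity of $\Gamma(z;\cdot)$,
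$$\Gamma(z;z-x^\circ)\le\frac4J\sum_{i\in I\cap O}\Gamma(z;Jv_i/4)\le0.004\,G.$$
For $i\notin O$, Proposition 2.2(iv) now gives
$$\Gamma(z;Jv_i/4)\le\tau^2/2+0.004\,G.$$
If another removal occurs, then $G\ge2\tau^2$, so this bound is less than $G/2$. The removed index has true value at least $G/2$. It therefore belongs to $O$.

At termination, every $i\in I$ has $\Gamma(z;Jv_i/4)\le4\tau^2$, and so $\|v_i\|_z\le16/J$. Hence $\|z-x^\circ\|_z\le0.016$. Two applications of Proposition 2.2(i) give
$$\|z-x^*\|_{x^*}\le0.016\,e^{0.048+0.009}+0.003\le0.02.$$

Finally, perform Step 1 with exact values. By Lemma B.1, exact iteration of $\Phi$ from the resulting point converges to $x^*$. That sequence does not depend on the choice of $x^*$, which proves uniqueness. ∎

Define $S(D)=s(x^*)$ if the data set $D$ has a stable center, and $S(D)=m$ otherwise.

**Lemma B.3 (Sensitivity).** *For adjacent $D,D'$, we have $|S(D)-S(D')|\le2$. If $S(D)<m-2$, both have stable centers, and these are within distance $11/J$ in $\|\cdot\|_{x^*}$, where $x^*$ is the center of $D$.*

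*Proof.* Suppose $D$ has a stable center $x^*$, and use primes for quantities computed from $D'$. At most $m$ indices have $\ell_i'(x^*)>-1$. Only one summand of $\Phi$ changes, so $\|\Phi'(x^*)-x^*\|_{x^*}\le2e/J$.

Lemma B.1 gives a fixed point $x'$ of $\Phi'$ within distance $4e/J<11/J$. By (7),
$$s'(x')\le s(x^*)+1+33m/J<S(D)+2.$$
This proves the second assertion and the inequality $S(D')\le S(D)+2$. That inequality is trivial when $S(D)=m$. Exchange $D$ and $D'$ to finish. ∎

**Lemma B.4 (Computation).** *In an accurate run, $|\hat s-S(D)|\le1/2$. If a stable center $x^*$ exists, the final point satisfies $\|x-x^*\|_{x^*}\le0.1/J$.*

*Proof.* A computed weight has error at most $\iota$, and has no error unless $\|v_i\|_x\le3/J$. So the computed $\Phi(x)$ has error at most $0.03/J$ in $\|\cdot\|_x$. The computed score has error at most $m\iota\le0.01$.

Suppose $x^*$ exists, and let $d_j$ be the $\|\cdot\|_{x^*}$-distance from the $j$th iterate to $x^*$. Lemmas B.1 and B.2 give $d_0\le0.02$ and, inductively, $d_{j+1}\le d_j/2+0.035/J$. The final distance is thus below $0.1/J$. The residual in Step 3 is then at most $0.2/J$, so the check passes. By (7), $|\hat s-S(D)|\le1/2$.

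Suppose there is no stable center. The claim is immediate if the check fails or $s(x)\ge m$. Otherwise $\|\Phi(x)-x\|_x\le2/J$, and Lemma B.1 gives a fixed point within distance $4/J$. Its score is at least $m$, so (7) gives $s(x)\ge m-0.012$. ∎

**Running time.** The value $\Gamma(x;v)$ is the mean of $\Gamma_0(x+\tau g;v)+\|v\|^2/p$, which lies in $[\|v\|^2/p,\,2\|v\|^2]$. By Hoeffding's inequality, $O(p^2\iota^{-2}\log(1/\pi))$ draws estimate $\log\Gamma$ to error $\iota/4$, with failure probability $\pi$.

The ratio $\Gamma(x;tv)/t$ is nondecreasing in $t$. Bisection over the range (2) therefore estimates $\log\|v\|_x$ to error $\iota$ with $O(\log(2p/\iota))$ such evaluations.

Each coordinate of $\Pi(x+\tau g)$ is $\tau$-Lipschitz in $g$, so $O(pJ^2\log(2p/\pi))$ draws suffice for $f(x)$. The algorithm makes polynomially many evaluations, each with fresh draws. A union bound makes the run accurate with probability at least $1-\delta/3$, on every input and in polynomial time.

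**Privacy.** Fix adjacent $D,D'$ and run both with the same Monte Carlo seed. Both runs are accurate outside an event of probability $2\delta/3$. Condition on such a seed. The two values of $\hat s$ differ by at most 3, so the decisions in Step 4 are $(\epsilon/2,0)$-indistinguishable.

If $\hat s(D)\ge m-3$, both scores are at least $m-6$. By the choice of $m$, both runs return $\perp$ with probability at least $1-\delta/3$.

If $\hat s(D)<m-3$, then $S(D)<m-2$. By Lemmas B.3 and B.4, the final points $x,x'$ are within $11.3/J$ of each other and of $x^*$, in the norm $\|\cdot\|_{x^*}$. Integrating Proposition 2.2(ii) along the segment between them, and using part (i), gives
$$\|f(x)-f(x')\|\le12\Lambda\tau/J.$$
The computed values thus differ by at most $13\Lambda\tau/J$. By Lemma 2.1 and the choice of $J$, adding $\tau g$ makes them $(\epsilon/2,\delta/3)$-indistinguishable.

In both cases the conditional outputs are $(\epsilon,\delta/3)$-indistinguishable. Averaging over the seed proves $(\epsilon,\delta)$-DP.

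**Utility.** Under (3), $\bar x$ is a stable center with score zero. With probability at least $1-\delta$, the run is accurate and does not return $\perp$. Lemma B.4 and Proposition 2.2(i)–(ii) then give $\|\zeta\|\le(0.11\Lambda+1)\tau/J\le\tau$. ∎

### C Proof of Theorem 2.5

By (4), $n\eta/\sigma\ge2k$. Hence $n_t\ge n\eta/(2R_t)\ge k$, and there are at most $n$ rounds. Privacy and running time follow from Theorem 2.3 and the disjointness of the batches.

Define
$$q(\xi)=\eta^{-1}\sup\{\langle\xi,\theta-\theta^*\rangle:\theta\in K,\ \|\theta-\theta^*\|\le\eta\}.$$
This function is nonnegative, sublinear and 1-Lipschitz. By assumption $\mathbb Eq(g)\le\sqrt k$, so the Gaussian Poincaré inequality gives $\mathbb Eq(g)^2\le k+1$. Convexity of $K$ implies
$$\langle\xi,\theta-\theta^*\rangle\le q(\xi)\max\{\eta,\|\theta-\theta^*\|\}\qquad(\theta\in K). \tag{8}$$
For $\theta=\Pi(\theta^*+\xi)$, the left side is at least $\|\theta-\theta^*\|^2$. Since $\Pi$ is 1-Lipschitz, we obtain for all $a,\xi$
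$$\|\Pi(\theta^*+a+\xi)-\theta^*\|\le\|a\|+\eta+q(\xi). \tag{9}$$

We prove by induction that $\|\theta_t-\theta^*\|\le R_t$ with high probability. This holds for $t=0$. Condition on the earlier rounds, and write $R=R_t$ and $e_i=y_i-\langle u_i,\theta_t\rangle$. Each $e_i$ is centered Gaussian with standard deviation $\varsigma\le2\sigma$. With $\mu=\mathbb Ee_iu_i$, we have $\bar x=\theta^*+a+\xi$, where
$$a=(I-A)(\theta_t-\theta^*)+\mathbb E\varepsilon u,\qquad\xi=\sum_iv_i-\mu.$$
In particular, $\|a\|\le(1-2\alpha)R+\eta$. Every exceptional event below has probability $O(n^{-5})$.

**Step 1: sampling error.** If $\varsigma=0$, then $\xi$ and all $v_i$ vanish. Otherwise write $u_i=\mu e_i/\varsigma^2+u_i'$. Here $u_i'$ is Gaussian, independent of $e_i$, with covariance at most $I$, and $\|\mu\|\le\varsigma$. Then
$$\xi=\mu\Big(\frac1{n_t}\sum_i\frac{e_i^2}{\varsigma^2}-1\Big)+\frac1{n_t}\sum_ie_iu_i'.$$
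Apply a chi-square tail bound to the first term, and (G1) to the second conditionally on the $e_i$. Since $n_t\ge k\ge\log n$, this gives $q(\xi)\le C\sigma\sqrt{k/n_t}$.

Similarly, $|e_i|\le C\sigma\sqrt{\log n}$ and $q(\pm u_i)\le C\sqrt k$, so $q(-v_i)\le C\sigma\sqrt{k/n_t}$. By (4), $\sigma^2k/n_t\le2R^2/C_0$. For large $C_0$ we conclude that
$$q(\xi)\le\alpha R/10,\qquad q(\xi-v_i)\le R\quad\text{for all }i. \tag{10}$$

**Step 2: all leverages are small.** The point $x_{-i}=\bar x-v_i$ is independent of record $i$, and it determines $q(\xi-v_i)$. When that quantity is at most $R$, (8) and (9) give
$$\mathrm{df}(x_{-i})\le\frac1{2\tau}\mathbb E\big[q(g)\{2R+2\tau q(g)\}\big]\le\frac{R\sqrt k}{\tau}+k+1\le Ck.$$
Condition on $x_{-i}$. Proposition 2.2(iii), (2) and (G1) give $\|u_i\|_{x_{-i}}\le C\sqrt k/\tau$. Therefore
$$\|v_i\|_{x_{-i}}\le\frac{C\sigma\sqrt{k\log n}}{n_t\tau}\le\frac{C\sigma k\sqrt{\log n}}{n\eta}\le\frac1{10J}.$$
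The last step uses (4) and $J\le C\epsilon^{-1}\log(np/\delta)$. Proposition 2.2(i) transfers this bound from $x_{-i}$ to $\bar x$, and (3) follows.

**Step 3: the error contracts.** By (9) and Jensen's inequality,
$$\|f(\bar x)-\theta^*\|\le\|a\|+\eta+q(\xi)+\tau\sqrt k.$$
By Theorem 2.3, $\theta_{t+1}=\Pi(f(\bar x)+\zeta+\tau g)$ except with probability $n^{-3}$. By (G1), we may assume $q(g)\le5\sqrt k$. Another application of (9) gives
$$\|\theta_{t+1}-\theta^*\|\le(1-2\alpha)R+3\eta+q(\xi)+7\tau\sqrt k\le(1-\alpha)R.$$
Here we used (10), $\eta\le\alpha R/10$ and $\tau\sqrt k=\alpha R/20$.

The total failure probability is $O(n^{-2})$. Outside that event the final error is at most $10\eta/\alpha$, and it is always at most $\sigma$. Since $\sigma^2/n\le\eta^2$, the risk bound follows. ∎

### D Proof of Theorem 3.2

Let $\theta\in\mathcal K$ correspond to $\beta^*$, and take $\theta^*=\theta_{\le p}$. The covariance of $u$ lies between $\kappa^{-1}I$ and $I$. The omitted part of the linear predictor has variance at most $\|\theta_{>p}\|^2\le\eta^2$. By the Cauchy–Schwarz inequality, Assumption 2.4 holds once $\eta\le1$.

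Since $H_K\le H$, (G3) gives $W(\eta)\le C\eta^{1-1/r}$. We may therefore take $k=C^2\eta^{-2/r}$. The chosen $\eta$ is polynomially small in $n$. So $p$ is polynomial in $n$, $\log(np/\delta)\lesssim\log n$, and $k\ge\log n$ for large $n$.

Condition (4) then reduces to
$$\eta^{2+2/r}\gtrsim\frac1n,\qquad\eta^{2+4/r}\gtrsim\frac{\log^3n}{n^2\epsilon^2}.$$
Both hold when $\eta^2$ is a large multiple of the right side of (5). Finally, $\mathcal R(\hat\beta,\beta^*)\le\|\hat\theta-\theta^*\|^2+\eta^2$, and Theorem 2.5 applies. ∎

### E Proofs of Theorems 3.3 and 3.4

Take $\Sigma=\Sigma_0$, so that the loss is squared distance in $\ell^2$.

**Lemma E.1.** *Let $L\subset\mathcal K$ be a polytope of diameter at most $\Delta$, and let $\delta\le n^{-2}$. If an $(\epsilon,\delta)$-DP estimator has risk at most $\eta^2$ on $L$, then*
$$\mathbb E\sup_{\theta\in L}\langle g,\theta\rangle\le2\omega_L(\eta)+6\Delta\sqrt{n\epsilon\eta+\Delta^2}.$$

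*Proof.* Choose the origin in $L$ and work in the span $E$ of $L$. After projecting, we may assume $\hat\theta\in L$. The mean $F(\theta)=\mathbb E_\theta\hat\theta$ is smooth and takes values in $L$, and $\|F(\theta)-\theta\|\le\eta$ on $L$.

The score $S_i$ of record $i$ is $\varepsilon_i$ times an independent standard Gaussian vector in $E$. It has mean zero and identity covariance. For an orthogonal projection $P$,
$$\operatorname{tr}(\nabla F(\theta)P)=\sum_i\mathbb EZ_i,\qquad Z_i=\langle\hat\theta-\theta,PS_i\rangle.$$
Define $Z_i'$ in the same way, with $\hat\theta$ computed after record $i$ is replaced by an independent copy. Then $\mathbb EZ_i'=0$ and $\mathbb E|Z_i'|\le\eta$. Both variables have second moment at most $\Delta^2\operatorname{tr}P$, and their laws are $(\epsilon,\delta)$-indistinguishable.

Compare their tails up to a level $t$, and use the second moments beyond it. This gives
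$$\mathbb EZ_i\le(e^\epsilon-1)\eta+2\delta t+2\Delta^2\operatorname{tr}(P)/t.$$
Optimizing $t$ and summing over $i$ yields
$$\operatorname{tr}(\nabla F(\theta)P)\le2n\epsilon\eta+4\Delta\sqrt{\operatorname{tr}P}. \tag{11}$$

Now draw $\theta=\Pi_L(\tau g)$, where $\tau>0$ and $\Pi_L$ is the projection onto $L$. Almost everywhere, the Jacobian of $\Pi_L$ is an orthogonal projection $P$. Put $Q=\mathbb E\langle g,\theta\rangle$. Gaussian integration by parts gives $Q=\tau\,\mathbb E\operatorname{tr}P$ and $\mathbb E\langle g,F(\theta)\rangle=\tau\,\mathbb E\operatorname{tr}(\nabla F(\theta)P)$. By (11),
$$Q\le\omega_L(\eta)+2\tau n\epsilon\eta+4\Delta\sqrt{\tau Q}.$$
Hence $Q\le2\omega_L(\eta)+\tau(4n\epsilon\eta+16\Delta^2)$.

The point $\theta$ maximizes $\tau\langle g,\cdot\rangle-\|\cdot\|^2/2$ over $L$. Therefore $\mathbb E\sup_L\langle g,\cdot\rangle\le Q+\Delta^2/(2\tau)$. Optimize $\tau$. ∎

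**Lemma E.2.** *Fix $0<a_1\le a_2<2$ and $B\ge1$. There are constants $c,C>0$, depending only on these numbers, with the following property. Suppose $u\le1$ satisfies*
$$H(v)\le B\,H(u)\max\{(u/v)^{a_1},(u/v)^{a_2}\}\quad\text{for all }v>0. \tag{12}$$
*If $H(u)\ge C$ and $H(u)\ge\min\{nu^2,n\epsilon u\}$, then $\mathfrak M_n\ge cu^2$.*

*Proof.* Write $h=H(u)$. By (12), there is a constant $B_1$ with $H(B_1u)\le h/2$. A maximal $u$-separated subset of $\mathcal K$ has at least $e^h$ points. Some ball of radius $B_1u$ therefore contains at least $e^{h/2}$ of them. Let $L$ be the convex hull of those points.

Suppose $h\ge nu^2$. Shrink the points toward one of them by a small constant factor $t$. They remain in $\mathcal K$ and are $tu$-separated. Their pairwise Kullback–Leibler divergences for $n$ records are at most $2nt^2B_1^2u^2\le h/8$. Fano's inequality gives the claim.

Suppose instead that $h\ge n\epsilon u$, and that some private estimator has risk at most $(tu)^2$ with $t\le1$. Lemma E.1, (G2), (G3) and (12) give
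$$c\sqrt h\le Ct^{1-a_2/2}\sqrt h+C\sqrt{th+1}.$$
This is impossible when $t$ is a small constant and $h$ is large. ∎

**Proof of Theorem 3.3.** Every small $u$ satisfies (12), with $a_1=a_2=2/r$ and a fixed $B$. Take $u^2=c\,\psi_n(r)$. For small $c$, we have $H(u)\ge\min\{nu^2,n\epsilon u\}$, and $H(u)\to\infty$. Apply Lemma E.2. ∎

**Proof of Theorem 3.4.** The set $\mathcal K$ lies in an ellipsoid with semi-axes $Cj^{-\gamma/2}$, so $H(v)\lesssim v^{-2/\gamma}$. Suppose $v^{2/r}H(v)$ is unbounded. Then $r>\gamma$. Put $a_1=2/r$ and $a_2=2/\gamma$.

Choose $u_0$ such that $M=u_0^{a_1}H(u_0)$ is large, and let
$$\phi(v)=v^{a_1}\min\{1,(v/u_0)^{a_2-a_1}\}.$$
The function $\phi H$ is bounded. Choose $u$ at which it is at least half its supremum. Then (12) holds with $B=2$, and $H(u)\ge(M/2)u^{-2/r}$. In particular, $u\to0$ as $M\to\infty$.

Let $n$ be the largest integer with $\min\{nu^2,n^{1-b}u\}\le(M/2)u^{-2/r}$. Then $n\to\infty$ with $M$, and Lemma E.2 gives $\mathfrak M_n\ge cu^2$.

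By maximality of $n$, both $nu^2$ and $n^{1-b}u$ are at least $(M/4)u^{-2/r}$. This implies $u^2\gtrsim\sqrt M\,\psi_n(r)$. Since $M$ can be arbitrarily large, $\mathfrak M_n/\psi_n(r)$ is unbounded, contrary to the hypothesis. ∎
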